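# The Price of Obliviousness in Smooth Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one smooth objective, first-order methods whose coefficients are fixed in advance are optimal for finding stationary points. We determine what such methods can achieve for Pareto stationarity with $m\ge2$ objectives. The model is Sampaio's class of oblivious span methods, which allows any pre-scheduled objective weights, stepsizes, momentum and restarts. Let $D$ bound the disagreement between the objective gradients. For fixed $m$ we prove: (i) in the convex and nonconvex regimes, when the initial condition concerns the best scalarization, reaching stationarity gap $\varepsilon$ costs $\Theta((1+D/\varepsilon)^{m-1})$ **times** the single-objective complexity; (ii) if every scalarization of a convex problem has a minimizer within a known distance, the better of one fixed weight and a full sweep of weights is optimal; (iii) the last iterate admits no convergence guarantee in terms of the distance to the Pareto set; (iv) under strong convexity, $D$ enters only through a logarithm. The upper and lower bounds match without logarithmic losses. Methods with adaptive weights have guarantees independent of $m$ and $D$.

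## 1 Introduction

A first-order method for the objectives $f_1,\dots,f_m$ must decide at each step how to combine their gradients. It can compute the combination from what it observes, as multiobjective steepest descent does [8], or it can follow a schedule. Either way, a standard goal is to reduce the Pareto stationarity gap $\mathcal G(x)$, the smallest norm of a convex combination of the gradients at $x$.

Sampaio [18] formalized the scheduled methods as *oblivious span methods*. The lower bounds of [18] for this class use the distance $R$ from the initial point to the Pareto set. The upper bounds use the distance $R_\lambda$ to a minimizer of a chosen scalarization $f_\lambda$. The two agree on the hard instances there for $\lambda=e_1$ [18, Remark 5.8]. In general $R=\min_\lambda R_\lambda$, and the minimizing weight is unknown.

We ask how well a schedule can compete with that unknown weight. One strategy is to run a scalar method from scratch for every weight in a grid. We show that this strategy is optimal. For fixed $m$,

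$$
\text{oblivious complexity}\;\asymp\;\Big(1+\frac D\varepsilon\Big)^{m-1}\times\text{single-objective complexity}.
$$

**Why counting weights is not enough.** A packing argument gives the first factor, and scalar lower bounds give the second. These yield only their sum. A schedule could share work between weights by warm starts, interpolation or continuation, and on convex quadratics it does attain the sum (Remark 5.5). The product therefore requires nonquadratic instances. The difficulty is that a schedule may use arbitrarily large coefficients. A single nonlinear reply can then displace all later iterates and invalidate the packing argument. Our instances keep part of every iterate on an exactly linear trajectory.

**Contributions.**

- **Product bounds.** We prove the formula above for convex problems with a distance bound, and for convex and nonconvex problems with a value-gap bound (Theorems 4.7, 4.10 and 5.3). Stated with packing numbers of the simplex, the bounds have constants independent of $m$. For $D=LR$, the optimal convex min-iterate rate is $LR\,T^{-2/(2m-1)}$.
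- **One weight or all weights.** If $R_\lambda\le\bar R$ for every $\lambda$, the complexity is the smaller of the product and $\sqrt{L\bar R/\varepsilon}$ (Theorem 4.8). The phenomenon thus persists when all objectives attain their minima.
- **No last-iterate rate.** We replace the bound $LR/(2(T+1)^2)$ of [18, Theorem 4.7] by $\min\{LR,D\}/12$, valid for every $T$ (Theorem 4.9).
- **Strong convexity.** The complexity is $\Theta(\sqrt\kappa\log((\mu R+D)/\varepsilon))$ for every $m\ge2$ (Theorems 4.6 and 5.3).

**Organization.** Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 proves the lower bounds and Section 5 the upper bounds. Section 6 concludes. The appendix constructs two auxiliary functions.

## 2 Related Work

**Fixed coefficients in scalar optimization.** Arjevani and Shamir [2] introduced a framework for oblivious methods. When the problem parameters are known, a fixed-step method attains even the exact minimax error of smooth convex minimization [6]; see also [7]. For the gradient norm, the lower bounds of [4, 14] are attained by gradient descent, by OGM-G [12], and by an accelerated method followed by OGM-G [16]. All of these are oblivious. Our upper bounds combine them with regularization, as in [15].

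**Lower-bound techniques.** Packing arguments are standard against nonadaptive algorithms; see [17] for a survey of adaptivity. In the present model the query points do depend on earlier replies, and only the coefficients are fixed. Multiplying the length of a zero-chain by a waiting time is the principle behind the stochastic lower bounds of [1], where oracle noise causes the wait. Our nonconvex instance changes function values in the gaps between queries, an idea we take from Chewi, Bubeck and Salim [5]. The appendix uses Chebyshev nodes, as in [14], and a smoothed maximum of staggered affine functions, in the spirit of [10].

**Fixed and adaptive objective weights.** Multiobjective steepest descent has complexity $O(\varepsilon^{-2})$ [9]. Experiments in multi-task learning find fixed scalarizations competitive with adaptive weighting [13, 19]. Hu et al. [11] show that scalarization can miss parts of a Pareto front, and [20] proves a lower bound for an equal-weights method when the objectives share a minimizer. These results do not cover arbitrary schedules.

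**Our position.** The closest work is [18], from which we take the algorithm class and the idea of lifting a scalar instance. Its objectives agree on the subspace containing the hard function, so its bounds do not depend on $m$ or $D$. We know of no earlier separation of oblivious span methods from adaptive methods for Pareto stationarity. We use none of the lower bounds of [18].

## 3 Preliminaries

### 3.1 Notation

Norms are Euclidean, $r_+=\max\{r,0\}$, and $L$-smooth means having an $L$-Lipschitz gradient. Throughout, $m\ge2$ and the initial point is $x^{(0)}=0$. The unit simplex is $\Delta^m$, with vertices $e_i$. For $\lambda\in\Delta^m$ put $f_\lambda=\sum_i\lambda_if_i$ and

$$
\mathcal G(x)=\min_{\lambda\in\Delta^m}\|\nabla f_\lambda(x)\|,\qquad
R_\lambda=\operatorname{dist}(0,\arg\min f_\lambda),\qquad
\Delta_\lambda=f_\lambda(0)-\inf f_\lambda .
$$

The last two may be infinite. For convex objectives, the weak Pareto set is $\mathcal P=\{\mathcal G=0\}=\bigcup_\lambda\arg\min f_\lambda$ [18, Proposition 3.8]. For $0<\mu<L$ we write $\kappa=L/\mu$ and $\rho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$.

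Let $M(h)$ be the largest size of a subset of $\Delta^m$ with pairwise distances at least $h$. A largest such subset has a point within distance $h$ of every weight. Points along an edge give $M(h)\ge1/h$. Comparing volumes gives $M(h)=\Theta_m((1+1/h)^{m-1})$, where the subscript allows the constants to depend on $m$.

### 3.2 Problem formulation

An instance consists of $L$-smooth functions $f_1,\dots,f_m$ on a Euclidean space of any finite dimension, satisfying

$$
\|\nabla f_\lambda(x)-\nabla f_{\lambda'}(x)\|\le D\|\lambda-\lambda'\|\qquad\text{for all }x\text{ and all }\lambda,\lambda'\in\Delta^m. \tag{1}
$$

Here $D>0$. The best constant in (1) equals $\sup_x\max_{i,j}\|\nabla f_i(x)-\nabla f_j(x)\|$ up to factors depending on $m$. In the lifted instances of [18], and in all our hard instances, the gradient differences are constant.

We consider three main classes. The last column defines $K$, the order of the single-objective complexity [4, 12, 14, 16].

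| Class | Objectives | Initial condition | $K$ |
|---|---|---|---|
| $\mathcal F_{\rm cvx}(R)$ | convex | $\operatorname{dist}(0,\mathcal P)\le R$ | $\sqrt{LR/\varepsilon}$ |
| $\mathcal F_{\rm gap}(\Delta)$ | convex | $\Delta_\lambda\le\Delta$ for some $\lambda$ | $\sqrt{L\Delta}/\varepsilon$ |
| $\mathcal F_{\rm nc}(\Delta)$ | possibly nonconvex | $\Delta_\lambda\le\Delta$ for some $\lambda$ | $L\Delta/\varepsilon^2$ |

We also use two subclasses of $\mathcal F_{\rm cvx}(R)$. In $\mathcal F_{\rm sc}(\mu,R)$, all objectives are $\mu$-strongly convex. In $\mathcal F_{\rm cvx}(R,\bar R)$, where $\bar R\ge R$, we have $R_\lambda\le\bar R$ for every $\lambda$. We put $\bar K=\sqrt{L\bar R/\varepsilon}$.

### 3.3 Oracle Model and Algorithm Class

One oracle call returns the values and gradients of all objectives.

**Definition 3.1 (Oblivious span methods [18, Definition 3.11]).** An oblivious span method generates

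$$
x^{(t)}=\sum_{j<t}\sum_{i=1}^m\beta^{(t)}_{i,j}\,\nabla f_i(x^{(j)}). \tag{2}
$$

The real coefficients may depend on $m$, $\varepsilon$, the horizon and all parameters of the class, but not on the instance. Let $\mathsf T(\mathcal F)$ be the least $T$ for which some such method guarantees $\min_{t\le T}\mathcal G(x^{(t)})\le\varepsilon$ on $\mathcal F$.

**Rescaling.** Rescaling by $(c_1,c_2)$ replaces each function $f$ by $x\mapsto(c_1^2/c_2)f(c_2x/c_1)$. It multiplies gradients by $c_1$, smoothness and strong convexity constants by $c_2$, distances by $c_1/c_2$, and values by $c_1^2/c_2$. Running (2) on the rescaled instance amounts to running it with coefficients $c_2\beta$ on the original one.

**Lemma 3.2 (Each iterate serves one weight).** Fix an oblivious span method and $\zeta,\ell,a>0$. Put $z^\star=(\ell,0)\in\mathbb R\times\mathbb R^m$. For $\lambda\in\Delta^m$, let $z^{(t)}_\lambda$ be the iterates on the quadratics

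$$
q_i(z)=\frac\zeta2\|z-z^\star\|^2+a\langle(0,e_i-\lambda),z\rangle .
$$

Call $t$ a *visit* for $\lambda$ if $\|z_\lambda^{(t)}-z^\star\|<\ell/2$. If $t$ is a visit for both $\lambda$ and $\lambda'$, then $\|\lambda-\lambda'\|<2\zeta\ell/a$. Consequently, some $\lambda^\star$ has at most $T/M(2\zeta\ell/a)$ visits in $\{0,\dots,T\}$.

*Proof.* Define vectors in $\mathbb R^m$, independent of $\lambda$, by

$$
\nu^{(0)}=0,\qquad \nu^{(t)}=\zeta\sum_{j<t}\sum_i\beta^{(t)}_{i,j}\,(\nu^{(j)}-e_i),
$$

and put $\sigma_t=\sum_i\nu^{(t)}_i$. We have $\nabla q_i(z)=\zeta(z-b_i)$ with $b_i=(\ell,-\frac a\zeta(e_i-\lambda))$. Induction in (2) gives

$$
z_\lambda^{(t)}=\sum_i\nu_i^{(t)}b_i=\Big(\sigma_t\ell,\;-\frac a\zeta(\nu^{(t)}-\sigma_t\lambda)\Big).
$$

At a visit, the first coordinate gives $\sigma_t>1/2$. The others then give $\|\nu^{(t)}/\sigma_t-\lambda\|<\zeta\ell/a$, which proves the first claim. Time $0$ is never a visit, so the second claim follows by averaging over a largest $(2\zeta\ell/a)$-separated set. ∎

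## 4 Oracle Complexity Lower Bounds

### 4.1 A Lifting with a Hidden Weight

Given $g:V\to\mathbb R$, a linear isometry $A:\mathbb R^m\to V$, a number $a>0$ and a weight $\lambda^\star$, define the *tilted family*

$$
g_i(u)=g(u)+a\langle A(e_i-\lambda^\star),u\rangle,\qquad i=1,\dots,m. \tag{3}
$$

The minimization over weights in $\mathcal G$ could use the tilt to cancel $\nabla g$. We add a second block that penalizes this cancellation.

**Definition 4.1 (Anchor).** Let $\pi:W\to\mathbb R$ be convex and $L$-smooth with $\nabla\pi(0)=0$, and let $B:\mathbb R^m\to W$ be a linear isometry. The pair is an *$(\eta,\gamma)$-anchor for horizon $T$* if every sequence with $w^{(0)}=0$ and $w^{(t)}\in\operatorname{range}B+\operatorname{span}\{\nabla\pi(w^{(j)}):j<t\}$ satisfies

$$
\|\nabla\pi(w^{(t)})+Bv\|\ge\min\{\eta,\gamma\|v\|\}\qquad(t\le T,\ v\in\mathbb R^m).
$$

**Lemma 4.2 (Three anchors).** For every horizon $T$:

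(a) The pair $\pi=0$, $B=I$ is an $(\infty,1)$-anchor.

(b) For $0<\mu<L$, there is an $(\infty,\rho^{-T})$-anchor whose function $\pi$ is a $\mu$-strongly convex quadratic.

(c) For $\eta>0$, there is an $(\eta,1/\sqrt2)$-anchor such that, for every $v$, the function $\pi+\langle Bv,\cdot\rangle$ has a minimizer of norm at most $(12(T+1)^2\eta+6\|v\|)/L$.

Part (a) is immediate. Parts (b) and (c) are proved in Appendix A.

**Theorem 4.3 (Lifting).** Let $g$ be $L$-smooth and let $(\pi,B)$ be an $(\eta,\gamma)$-anchor for horizon $T$. On $V\oplus W$ define

$$
f_i(u,w)=g_i(u)+\pi(w)+\frac a\gamma\langle B(e_i-\lambda^\star),w\rangle .
$$

(i) The objectives are distinct and $L$-smooth, and satisfy (1) with constant $a\sqrt{1+\gamma^{-2}}$. They are convex if $g$ is, and $\mu$-strongly convex if $g$ and $\pi$ are.

(ii) $R_{\lambda^\star}=\operatorname{dist}(0,\arg\min g)$ and $\Delta_{\lambda^\star}=g(0)-\inf g$.

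(iii) If $x^{(t)}=(u^{(t)},w^{(t)})$ are the iterates of an oblivious span method, then $u^{(t)}$ are its iterates on (3), and

$$
\mathcal G(x^{(t)})\ge\min\{\eta,\|\nabla g(u^{(t)})\|/\sqrt2\}\qquad(t\le T).
$$

*Proof.* With $v=a(\lambda-\lambda^\star)$,

$$
\nabla f_\lambda(u,w)=\big(\nabla g(u)+Av,\ \nabla\pi(w)+Bv/\gamma\big).
$$

This gives (i). Part (ii) holds because $f_{\lambda^\star}=g+\pi$ and $0$ minimizes $\pi$.

The recursion (2) acts separately on $V$ and $W$, and $(w^{(t)})$ has the form required in Definition 4.1. Hence, for each $\lambda$, either $\|\nabla f_\lambda(x^{(t)})\|\ge\eta$ or

$$
\|\nabla f_\lambda(x^{(t)})\|^2\ge\|\nabla g(u^{(t)})+Av\|^2+\|Av\|^2\ge\tfrac12\|\nabla g(u^{(t)})\|^2 .\qquad∎
$$

### 4.2 Scalar hard instances: progress only at visits

#### 4.2.1 A convex instance

The next function has $N$ blocks, each of which initially behaves like the quadratic of Lemma 3.2. A visit disturbs at most one further block and reveals at most one new chain coordinate. All later blocks stay exactly on the quadratic trajectory, however large the method's coefficients are.

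**Lemma 4.4 (Convex hard instance).** Fix an oblivious span method, numbers $L,\delta,a>0$, and integers $N\ge1$ and $T<\frac N2M(40\delta/a)$. There exist $\lambda^\star$, $A$ and an $L$-smooth, $\frac{L}{48N^2}$-strongly convex function $g$, with minimizer $u^\star$, such that

$$
\|u^\star\|\le\frac{480N^2\delta}L,\qquad g(0)-g(u^\star)\le\frac{2112N^2\delta^2}L,
$$

and the iterates on (3) satisfy $\|\nabla g(u^{(t)})\|\ge\delta$ for all $t\le T$.

*Proof.* By rescaling with $(4\sqrt N\delta,\,L/12)$, we may assume $L=12$ and $\delta=1/(4\sqrt N)$. We then need strong convexity $1/(4N^2)$, the bound $\|u^\star\|\le10N^{3/2}$, and a value gap of at most $11N$.

**Step 1: The weight.** Apply Lemma 3.2 with $\zeta=5/(4N^2)$, $\ell=4N$, and $a/\sqrt N$ in place of $a$. The separation there equals $10/(a\sqrt N)=40\delta/a$. We obtain $\lambda^\star$ with fewer than $N/2$ visits. Write $\bar z^{(t)}=z^{(t)}_{\lambda^\star}$ and

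$$
s(z)=\sqrt{1+\|z-z^\star\|^2/N^2}.
$$

Let $t_1<\dots<t_n$ be the times $t\le T$ with $s(\bar z^{(t)})<2$. Each is a visit, so $n\le(N-1)/2$. Put $r_k=s(\bar z^{(t_k)})$ for $k\le n$, and $r_k=2$ for $n<k\le N$. All $r_k$ lie in $[1,2]$.

**Step 2: The function.** With $\alpha_0=2$, let

$$
Q=\{(\alpha,\theta)\in[1,2]^N\times[0,\infty)^N:\ \theta_k\ge\alpha_{k-1}-\alpha_k\text{ for }k=1,\dots,N\},
$$

and define, for $s,y\in\mathbb R^N$,

$$
\Phi(s,y)=\max_{(\alpha,\theta)\in Q}\ \sum_{k=1}^N\Big[\alpha_ks_k-\theta_ky_k-\tfrac12\alpha_k^2-\tfrac12\theta_k(\alpha_k-r_k)_+-\tfrac14\theta_k^2\Big]. \tag{4}
$$

The variable of $g$ is $u=(z_1,\dots,z_N,y)\in(\mathbb R^{1+m})^N\times\mathbb R^N$. With $s_k=s(z_k)$, set

$$
g(u)=\Phi(s,y)+\frac12\sum_k(s_k-2)_+^2+\frac1{8N^2}\Big(\sum_k\|z_k-z^\star\|^2+\|y\|^2\Big). \tag{5}
$$

Let $Av$ have the component $(0,v)/\sqrt N$ in each block $z_k$, and $0$ in $y$.

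**Step 3: Convexity and smoothness.** For scalars $\alpha$ and $\theta\ge0$, and $q=(\alpha-r)_+$,

$$
\tfrac12\alpha^2+\tfrac12\theta q+\tfrac14\theta^2
=\tfrac13\big(q+\tfrac34\theta\big)^2+\big(\tfrac12\alpha^2-\tfrac13q^2\big)+\tfrac1{16}\theta^2 .
$$

The first term on the right is a multiple of the square of a nonnegative convex function. The second is $\frac13$-strongly convex in $\alpha$, and the third is $\frac18$-strongly convex in $\theta$. So the objective of (4) is $\frac18$-strongly concave on $Q$. Therefore its maximizer $(\alpha,\theta)$ is unique, and $\Phi$ is convex and $8$-smooth with gradient $(\alpha,-\theta)$.

In particular, $\Phi$ increases in each $s_k$. Since $s(\cdot)$ is convex, the first two terms of (5) are convex, and $g$ is $1/(4N^2)$-strongly convex.

For smoothness, use the variables $\xi_k=(z_k-z^\star)/N$. The function $\sqrt{1+\|\xi\|^2}$ is $1$-Lipschitz and $1$-smooth, and $\alpha_k\le2$. So the first term of (5) is $(8+2)$-smooth in $(\xi,y)$. The second has gradient $(1-2/s_k)_+\xi_k$ in $\xi_k$, which is $1$-Lipschitz. The third is $\frac14$-smooth. Returning to $z_k$ does not increase these constants, so $g$ is $12$-smooth. Its gradient is

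$$
\nabla_{z_k}g=\Big(\frac{\alpha_k+(s_k-2)_+}{s_k}+\frac14\Big)\frac{z_k-z^\star}{N^2},\qquad
\partial_{y_k}g=-\theta_k+\frac{y_k}{4N^2}. \tag{6}
$$

**Step 4: Values.** Taking $\alpha_k\equiv2$ and $\theta=0$ in (4) shows $g\ge0$. At $u=0$ we have $s_k=\sqrt{17}$, and this choice is optimal, so $g(0)=(\frac{17}2+2)N\le11N$. Strong convexity gives $\|u^\star\|^2\le88N^3$, as required.

On $Q$ we have $\alpha_k-\frac12\alpha_k^2\le2-\alpha_k\le\sum_j\theta_j$. Hence $\Phi\le0$ at the point with $z_k=z^\star$ and $y_k=N$ for all $k$. Thus $\min g\le N/8$.

Now suppose $y_{n+1}=0$. In (4), choose $\alpha_k=2$ for $k\le n$ and $\alpha_k=1$ for $k>n$, with $\theta_{n+1}=1$ and all other $\theta_k=0$. This gives $g(u)\ge\frac{N-n}2-\frac14\ge\frac N4$. By strong convexity,

$$
y_{n+1}=0\quad\Longrightarrow\quad\|\nabla g(u)\|^2\ge\frac{2}{4N^2}\cdot\frac N8=\delta^2. \tag{7}
$$

**Step 5: The chain property.** Let $0\le p<N$, and suppose $z_k=z$ and $y_k=0$ for all $k>p$. Write $\bar s=s(z)$. We claim that

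$$
\nabla_{z_k}g(u)=\zeta(z-z^\star),\qquad\partial_{y_k}g(u)=0 \tag{8}
$$

for all $k>p$ if $\bar s\ge2$, and for all $k>p+1$ if $\bar s=r_{p+1}<2$.

Fix the first $p$ pairs $(\alpha_k,\theta_k)$ of the maximizer in (4). The remaining pairs form the unique feasible minimizer of

$$
J=\sum_{k>p}\Big[\tfrac12(\alpha_k-\bar s)^2+\tfrac12\theta_k(\alpha_k-r_k)_++\tfrac14\theta_k^2\Big].
$$

If $\bar s\ge2$, the choice $(\alpha_k,\theta_k)=(2,0)$ for $k>p$ is feasible and minimizes every term.

If $\bar s=r_{p+1}<2$, put $d=(\alpha_p-\bar s)_+$. Choose $\alpha_k=\bar s$ for $k>p$, $\theta_{p+1}=d$, and $\theta_k=0$ for $k>p+1$. This is feasible and gives $J=d^2/4$. For any feasible choice, $q=(\alpha_{p+1}-\bar s)_+$ satisfies $q+\theta_{p+1}\ge d$. Keeping only the term $k=p+1$,

$$
J\ge\tfrac12q^2+\tfrac12\theta_{p+1}q+\tfrac14\theta_{p+1}^2\ge\tfrac14(q+\theta_{p+1})^2\ge\tfrac14d^2 .
$$

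So our choice is the minimizer.

In both cases, $\alpha_k+(\bar s-2)_+=\bar s$ and $\theta_k=0$ for the stated indices. Then (6) gives (8).

**Step 6: The trajectory.** Let $p(t)=\#\{k:t_k<t\}$. We show by induction on $t\le T$ that

$$
z_k^{(t)}=\bar z^{(t)}\quad\text{and}\quad y_k^{(t)}=0\qquad\text{for all }k>p(t).
$$

This holds at $t=0$. Assume it holds at all $j<t$. At each such $j$, either $s(\bar z^{(j)})\ge2$, or $j=t_{p(j)+1}$ and $s(\bar z^{(j)})=r_{p(j)+1}$. By Step 5, for every $k>p(j+1)$,

$$
\nabla_{z_k}g_i(u^{(j)})=\nabla q_i(\bar z^{(j)}),\qquad\partial_{y_k}g_i(u^{(j)})=0,
$$

where $q_i$ are the quadratics of Step 1. Since $p(j+1)\le p(t)$, the recursion (2) gives the statement at $t$.

As $p(t)\le n$, we have $y^{(t)}_{n+1}=0$ for all $t\le T$. Now apply (7). ∎

#### 4.2.2 A nonconvex instance

**Lemma 4.5 (Nonconvex hard instance).** Fix an oblivious span method, numbers $L,\delta,a>0$, and integers $N\ge1$ and $T<N\,M(8\delta/a)$. There exist $\lambda^\star$, $A$ and an $L$-smooth $g:\mathbb R^{m+2}\to\mathbb R$ with $g(0)-\inf g\le80N\delta^2/L$, such that the iterates on (3) satisfy $\|\nabla g(u^{(t)})\|\ge\delta$ for all $t\le T$.

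*Proof.* By rescaling, assume $L=10$ and $\delta=1$. Lemma 3.2 with $\zeta=1/N$ and $\ell=4N$ gives $\lambda^\star$ with at most $N-1$ visits. Write $\bar z^{(t)}=z^{(t)}_{\lambda^\star}$ and $d_t=\|\bar z^{(t)}-z^\star\|$. The visits are the times with $d_t<2N$.

Let $E=[0,N]\cup[2N,\infty)\cup\{d_0,\dots,d_T\}$. Its complement in $[0,\infty)$ consists of at most $N$ intervals, whose lengths $l_j$ sum to $N$. Hence $S=\sum_jl_j^2\ge N$. Define

$$
\chi(z)=\frac4S\int_{\|z-z^\star\|}^\infty\operatorname{dist}(r,E)\,dr .
$$

Then $0\le\chi\le1$, with $\chi=1$ when $\|z-z^\star\|\le N$ and $\chi=0$ when $\|z-z^\star\|\ge2N$. The gradient of $\chi$ vanishes at every $\bar z^{(t)}$ and has norm at most $2\max_jl_j/S\le2$. It is $(4/N)$-Lipschitz, because $\operatorname{dist}(\cdot,E)$ is $1$-Lipschitz and vanishes at $0$.

Put $\bar y^{(t)}=\sum_{j<t}\sum_i\beta^{(t)}_{i,j}\chi(\bar z^{(j)})$ and $Y=\{\bar y^{(t)}:t\le T\text{ is a visit}\}$. Define

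$$
\psi(y)=\int_{-\infty}^y(1-\operatorname{dist}(r,Y))_+\,dr,\qquad
g(z,y)=\frac{\|z-z^\star\|^2}{2N}+\chi(z)\psi(y),
$$

with $\psi=0$ if $Y$ is empty, and let $Av=((0,v),0)$.

We have $0\le\psi\le N$ and $0\le\psi'\le1$, and $\psi'$ is $1$-Lipschitz. By the product rule, $g$ is smooth with constant $1+(4+2\cdot2+1)=10$. Also $g\ge0$ and $g(0)=8N$.

At a visit $\psi'(\bar y^{(t)})=1$, and at all other times $\chi(\bar z^{(t)})=0$. Therefore

$$
\nabla g(\bar z^{(t)},\bar y^{(t)})=\big((\bar z^{(t)}-z^\star)/N,\ \chi(\bar z^{(t)})\big)\qquad(t\le T).
$$

Induction in (2) shows that $u^{(t)}=(\bar z^{(t)},\bar y^{(t)})$. If $d_t\ge N$, the first component of this gradient has norm at least $1$. Otherwise the second equals $1$. ∎

In the rest of this section we take $\delta=2\varepsilon$. If $\eta\ge\delta$, Theorem 4.3 turns either lemma into the bound $\mathcal G(x^{(t)})\ge\sqrt2\,\varepsilon>\varepsilon$ for all $t\le T$.

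### 4.3 Strongly Convex MOO: A Logarithmic Price

**Theorem 4.6 (Strongly convex lower bound).** If $\kappa\ge48$ and $\varepsilon\le\mu R/20$, then

$$
\mathsf T(\mathcal F_{\rm sc}(\mu,R))\ge\frac{\sqrt\kappa}{14}\log\frac{\mu R+D}\varepsilon .
$$

*Proof.* Suppose a method succeeds within $T$ steps, and put $\tau=T/\sqrt\kappa$. Since $\log\rho\le3/\sqrt\kappa$, we have $\rho^T\le e^{3\tau}$. Take the anchor of Lemma 4.2(b).

First let all objectives equal $\pi+\mu R\langle Be_1,\cdot\rangle$. The minimizer has norm at most $R$, and the gradient norm at every iterate is at least $\mu R\rho^{-T}$. Hence

$$
e^{3\tau}\ge\mu R/\varepsilon\ge20. \tag{9}
$$

Next put $N=\lfloor\sqrt{\kappa/48}\rfloor\ge\sqrt\kappa/14$ and $a=\rho^{-T}D/2$. If the hypothesis of Lemma 4.4 held, its function would be $\mu$-strongly convex with $\|u^\star\|\le20\varepsilon/\mu\le R$. Its lift would lie in $\mathcal F_{\rm sc}(\mu,R)$ and defeat the method. Therefore

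$$
T\ge\frac N2M\Big(\frac{160\varepsilon\rho^T}D\Big)\ge\frac{\sqrt\kappa\,D}{4480\,\varepsilon\rho^T}.
$$

By (9), $4480\le e^{9\tau}$, so $D/\varepsilon\le4480\,\tau e^{3\tau}\le e^{13\tau}$. Using (9) again, $(\mu R+D)/\varepsilon\le2e^{13\tau}\le e^{14\tau}$. ∎

### 4.4 Convex MOO: A Multiplicative Price

**Theorem 4.7 (Convex product bound).** For $\mathcal F=\mathcal F_{\rm cvx}(R)$ or $\mathcal F=\mathcal F_{\rm gap}(\Delta)$,

$$
\mathsf T(\mathcal F)\ge\frac12\Big\lfloor\frac K{100}\Big\rfloor\,M\Big(\frac{160\,\varepsilon}D\Big).
$$

*Proof.* We may assume $N=\lfloor K/100\rfloor\ge1$. For $T$ below the stated bound, apply Lemma 4.4 with $a=D/2$, and lift with the anchor of Lemma 4.2(a). In the first class, $\|u^\star\|\le960N^2\varepsilon/L\le R$. In the second, $g(0)-g(u^\star)\le8448N^2\varepsilon^2/L\le\Delta$. So the lift belongs to $\mathcal F$ and defeats the method. ∎

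In particular, if $D$ is unrestricted and $K\ge100$, no finite schedule succeeds.

The lift just used is linear on $W$, so its scalarizations other than $f_{\lambda^\star}$ are unbounded below. The next theorem removes this feature.

**Theorem 4.8 (One weight or all weights).** If $K\ge100$, then

$$
\mathsf T(\mathcal F_{\rm cvx}(R,\bar R))\ge\min\Big\{\frac{\bar K}{32000},\ \frac K{400}M\Big(\frac{160\,\varepsilon}D\Big)\Big\}.
$$

*Proof.* Put $N=\lfloor K/100\rfloor\ge K/200$ and $a=\min\{D/2,\ \varepsilon\bar R/R\}$. Suppose

$$
T<\min\Big\{\frac{\bar K}{10},\ \frac N2M\Big(\frac{80\varepsilon}a\Big)\Big\}. \tag{10}
$$

Apply Lemma 4.4, and lift with the anchor of Lemma 4.2(c) for $\eta=2\varepsilon$. The lift defeats the method. It satisfies (1) because $\sqrt3a\le D$, and $R_{\lambda^\star}=\|u^\star\|\le R/10$.

We check that $R_\lambda\le\bar R$ for every $\lambda$. By strong convexity of $g$, the $V$-part of $f_\lambda$ has a minimizer of norm at most

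$$
\|u^\star\|+\sqrt2\,a\cdot48N^2/L\le0.11\bar R .
$$

The linear term on $W$ has norm at most $2a$, and $T+1\le0.11\bar K$. So the $W$-part has a minimizer of norm at most

$$
\big(24(T+1)^2\varepsilon+12a\big)/L\le0.3\bar R .
$$

Thus the lift is in the class, and $\mathsf T$ is at least the right side of (10).

If $a=D/2$, this gives the claim. Otherwise $M(h)\ge1/h$ and $\bar R/R=\bar K^2/K^2$ give

$$
\frac N2M\Big(\frac{80R}{\bar R}\Big)\ge\frac{K}{32000}\cdot\frac{\bar K^2}{K^2}\ge\frac{\bar K}{32000}.\qquad∎
$$

**Theorem 4.9 (No last-iterate rate).** For every oblivious span method and every $T$, some quadratic instance in $\mathcal F_{\rm cvx}(R)$ has

$$
\mathcal G(x^{(T)})\ge\tfrac1{12}\min\{LR,D\}.
$$

*Proof.* Use Lemma 3.2 with $\ell=R$, $a=D/2$ and $\zeta=\min\{L,D/(4R)\}$. Since $2\zeta\ell/a\le1<\|e_1-e_2\|$, there is $\lambda^\star\in\{e_1,e_2\}$ for which $T$ is not a visit. Lift $g(z)=\frac\zeta2\|z-z^\star\|^2$, with $Av=(0,v)$ and the anchor of Lemma 4.2(a). Theorem 4.3 gives $\mathcal G(x^{(T)})\ge\zeta R/(2\sqrt2)$, which implies the claim. ∎

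### 4.5 Nonconvex MOO

**Theorem 4.10 (Nonconvex product bound).** Already in dimension $2m+2$,

$$
\mathsf T(\mathcal F_{\rm nc}(\Delta))\ge\Big\lfloor\frac K{320}\Big\rfloor\,M\Big(\frac{32\,\varepsilon}D\Big).
$$

*Proof.* We may assume $N=\lfloor K/320\rfloor\ge1$. For $T$ below the stated bound, apply Lemma 4.5 with $a=D/2$, and lift with the anchor of Lemma 4.2(a). The lift defeats the method, and $\Delta_{\lambda^\star}\le320N\varepsilon^2/L\le\Delta$. ∎

## 5 Upper Bounds via Weight Sweeps and Rate Comparison

We use two known fixed-step methods.

**Lemma 5.1 (Scalar guarantees).** Let $\varphi$ be convex and $L'$-smooth, with a minimizer $\hat x$. Starting from $x_0$:

(a) $n$ steps of the accelerated gradient method return $x$ with $\varphi(x)-\varphi(\hat x)\le2L'\|x_0-\hat x\|^2/(n+1)^2$ [3, Theorem 4.4].

(b) $n$ steps of OGM-G return $x$ with $\|\nabla\varphi(x)\|^2\le4L'(\varphi(x_0)-\varphi(\hat x))/(n+1)^2$ [12, Theorem 6.1].

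(c) Consequently, (a) followed by (b) returns, in $2n$ steps, a point with $\|\nabla\varphi(x)\|\le3L'\|x_0-\hat x\|/(n+1)^2$ [16].

**Lemma 5.2 (One run with an approximate weight).** Consider one of the three main classes, with $K\ge1$. For each $\lambda$ there is an oblivious span method with at most $18K$ steps that reaches $\mathcal G\le\varepsilon$ whenever a weight $\lambda^\star$ witnessing the initial condition satisfies $\|\lambda-\lambda^\star\|\le\varepsilon/(8D)$. In the convex classes, it does so at its last iterate.

*Proof.* Put $\omega=\varepsilon/8$. By (1), $\|\nabla f_\lambda-\nabla f_{\lambda^\star}\|\le\omega$ everywhere.

*Nonconvex class.* For $x^+=x-\nabla f_\lambda(x)/L$, smoothness gives

$$
f_{\lambda^\star}(x^+)\le f_{\lambda^\star}(x)-\frac1{2L}\big(\|\nabla f_{\lambda^\star}(x)\|^2-\omega^2\big).
$$

Within $n=\lceil4K\rceil$ steps, some iterate therefore has $\mathcal G^2\le2L\Delta/n+\omega^2\le\varepsilon^2$.

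*Convex classes.* Let $\varphi=f_\lambda+\frac\sigma2\|\cdot\|^2$, with minimizer $\hat x$. Take $\sigma=\omega/R$ in $\mathcal F_{\rm cvx}(R)$ and $\sigma=\omega^2/\Delta$ in $\mathcal F_{\rm gap}(\Delta)$. In both cases $\varphi$ is $2L$-smooth. A fixed-step method on $\varphi$ has the form (2), because the extra term $\sigma x$ is itself a fixed combination of earlier gradients.

In $\mathcal F_{\rm cvx}(R)$, let $x^\star$ minimize $f_{\lambda^\star}$ with $\|x^\star\|\le R$. Then $\|\nabla\varphi(x^\star)\|\le2\omega$, so $\|\hat x\|\le3R$. Lemma 5.1(c) with $n=\lfloor9K\rfloor$ returns $x$ with $\|\nabla\varphi(x)\|\le\varepsilon/4$.

In $\mathcal F_{\rm gap}(\Delta)$, every $x$ satisfies

$$
\varphi(x)-\varphi(0)\ge-\Delta-\omega\|x\|+\tfrac\sigma2\|x\|^2\ge-\tfrac32\Delta .
$$

Hence $\sigma\|\hat x\|^2\le3\Delta$, and Lemma 5.1(b) with $n=\lfloor14K\rfloor$ returns $x$ with $\|\nabla\varphi(x)\|\le\varepsilon/4$.

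In both cases $\sigma\|\hat x\|\le3\omega$ and $\sigma\|x-\hat x\|\le\|\nabla\varphi(x)\|$. Thus

$$
\mathcal G(x)\le\|\nabla\varphi(x)\|+\sigma\|x\|\le2\|\nabla\varphi(x)\|+3\omega<\varepsilon.\qquad∎
$$

**Theorem 5.3 (Matching upper bounds).**

(i) For each of the three main classes, with $K\ge1$, we have $\mathsf T\le18K\,M(\varepsilon/(8D))$.

(ii) $\mathsf T(\mathcal F_{\rm cvx}(R,\bar R))\le4\bar K$.

(iii) If $\varepsilon\le\mu R/20$, then $\mathsf T(\mathcal F_{\rm sc}(\mu,R))\le12\sqrt\kappa\log((\mu R+D)/\varepsilon)$.

*Proof.* (i) Run Lemma 5.2 from $0$ for every weight in a largest $\varepsilon/(8D)$-separated set. The concatenation has the form (2), and at least one run succeeds.

(ii) Apply Lemma 5.1(c) to $f_1$ with $n=\lfloor2\bar K\rfloor$.

(iii) At a Pareto point of norm at most $R$, condition (1) gives $\|\nabla f_1\|\le\sqrt2D$. Hence $R_{e_1}\le R+\sqrt2D/\mu$. Apply Lemma 5.1(c) to $f_1$ repeatedly, with $n=\lfloor3\sqrt\kappa\rfloor$. A round starting at distance $r$ from the minimizer ends with gradient norm at most $\mu r/3$, and hence at distance at most $r/3$. With $X=(\mu R+D)/\varepsilon\ge20$, it suffices to perform $\lceil\log_3(\sqrt2X)\rceil\le2\log X$ rounds. ∎

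**Corollary 5.4 (Complexity of oblivious span methods).** Assume $K\ge320$ in the first four rows below, and the hypotheses of Theorem 4.6 in the last.

| Class | $\mathsf T$ |
|---|---|
| $\mathcal F_{\rm cvx}(R)$ | $\Theta_m\big((1+D/\varepsilon)^{m-1}\sqrt{LR/\varepsilon}\big)$ |
| $\mathcal F_{\rm gap}(\Delta)$ | $\Theta_m\big((1+D/\varepsilon)^{m-1}\sqrt{L\Delta}/\varepsilon\big)$ |
| $\mathcal F_{\rm nc}(\Delta)$ | $\Theta_m\big((1+D/\varepsilon)^{m-1}L\Delta/\varepsilon^2\big)$ |
| $\mathcal F_{\rm cvx}(R,\bar R)$ | $\Theta_m\big(\min\{\sqrt{L\bar R/\varepsilon},\ (1+D/\varepsilon)^{m-1}\sqrt{LR/\varepsilon}\}\big)$ |
| $\mathcal F_{\rm sc}(\mu,R)$ | $\Theta\big(\sqrt\kappa\log((\mu R+D)/\varepsilon)\big)$ |

Theorem 4.9 is also tight in order for long horizons. If $12D\le LR$, Lemma 5.2 with $\varepsilon=12D$ applies to any weight and gives a last iterate with $\mathcal G\le12D$. Otherwise, staying at $0$ gives $\mathcal G\le LR$.

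**Remark 5.5 (Quadratics are not the worst case).** Convex quadratics satisfying (1) share one Hessian. The output of Lemma 5.2 is then an affine function of $\lambda$. One can run the $m$ vertex weights and form every other output in one step, at a total cost of $18mK+M(\varepsilon/(8D))$. So no argument using only quadratic instances can prove Theorem 4.7.

**Remark 5.6 (Separation from adaptive weights).** Steepest descent [8, 9] takes $x^+=x-p/L$, where $p$ is the convex combination of gradients with least norm. Since $\langle\nabla f_i(x),p\rangle\ge\|p\|^2$, every scalarization decreases by at least $\mathcal G(x)^2/(2L)$. Thus $\lceil2L\Delta/\varepsilon^2\rceil$ steps suffice on $\mathcal F_{\rm nc}(\Delta)$, for all $m$ and $D$. This is optimal in order, even for identical objectives [4]. On this class the ratio of oblivious to adaptive complexity is therefore $\Theta_m((1+D/\varepsilon)^{m-1})$. The same upper bound applies to the convex classes, with $\Delta=LR^2/2$ under the distance condition.

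**Remark 5.7 (Tuning).** Suppose a menu contains $S$ schedules of length $T$, and on each instance at least one succeeds. Concatenating them shows $ST\ge\mathsf T$. To reach $T=O(K)$ in a main class, the coefficients must therefore depend on at least $(m-1)\log_2(1+D/\varepsilon)-O_m(1)$ bits of information about the instance. The index of a suitable weight in Theorem 5.3(i) matches this up to $O_m(1)$ bits.

## 6 Conclusion

We determined the complexity of oblivious span methods for Pareto stationarity in the convex, strongly convex and nonconvex regimes. Without strong convexity, competing with an unknown weight costs one full scalar solve for each point in a net of the simplex. No fixed pattern of warm starts, momentum or changing weights improves the worst-case order. When all scalarizations have minimizers within a known distance, the only improvement available is to solve one of them.

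The functions in Lemmas 4.4 and 4.5 are built from the method's coefficients, so the product bounds cover deterministic schedules only. We leave open whether the exact product holds for random schedules. It would also be interesting to determine the complexity when a method may revise its schedule a fixed number of times.

## Appendix A: Construction of the Anchors

### A.1 The strongly convex anchor

For $T=0$, take $\pi=\frac\mu2\|\cdot\|^2$ and $B=I$. For $T\ge1$, let $\zeta_0<\dots<\zeta_T$ be the extremal points of the degree-$T$ Chebyshev polynomial shifted to $[\mu,L]$, and let $l_k$ be their Lagrange basis polynomials.

The numbers $l_k(0)$ alternate in sign, as do the values $\pm1$ of the Chebyshev polynomial at the nodes. Interpolating that polynomial at $0$ gives

$$
\Lambda:=\sum_k|l_k(0)|=\tfrac12(\rho^T+\rho^{-T})\le\rho^T .
$$

Put $c_k=|l_k(0)|/\Lambda$. On $W=(\mathbb R^m)^{T+1}$ define

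$$
\pi(w)=\tfrac12\sum_k\zeta_k\|w_k\|^2,\qquad Bv=(\sqrt{c_k}\,v)_k .
$$

For a sequence as in Definition 4.1, induction gives $w^{(t)}_k=\sqrt{c_k}\,P_t(\zeta_k)$, where $P_0=0$ and $P_t$ is an $\mathbb R^m$-valued polynomial of degree at most $t-1$. Block $k$ of $\nabla\pi(w^{(t)})+Bv$ is then $\sqrt{c_k}\,P(\zeta_k)$, where $P(\zeta)=\zeta P_t(\zeta)+v$ has degree at most $T$. By interpolation and Cauchy–Schwarz,

$$
\|v\|=\|P(0)\|\le\Lambda\sum_kc_k\|P(\zeta_k)\|\le\Lambda\,\|\nabla\pi(w^{(t)})+Bv\| .
$$

This proves Lemma 4.2(b). ∎

### A.2 The anchor with bounded minimizers

Put $n=T+1$. For $\omega\in\mathbb R^n$ let

$$
H(\omega)=\max\Big\{\langle\theta,\omega\rangle-\tfrac12\|\theta\|^2:\ \theta\ge0,\ \textstyle\sum_k\theta_k\le1\Big\}.
$$

This function is nonnegative, convex, coordinatewise nondecreasing and $1$-smooth, and it vanishes when $\omega\le0$. Its gradient is the maximizer $\theta$. That maximizer has the form $\theta_k=(\omega_k-\tau)_+$ with $\tau\ge0$, and $\tau=0$ if $\sum_k\theta_k<1$.

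For $w=(p,y)\in\mathbb R^m\times\mathbb R^n$, put $b(p)=\sqrt{1+\|p\|^2/n}$ and $\omega_k=b(p)-k-y_k$. Define

$$
\pi(p,y)=H(\omega)+\tfrac12\big(\|p\|-2n^{3/2}\big)_+^2,\qquad Bv=(v,0).
$$

*Regularity.* The function $\pi$ is convex and nonnegative, and $\pi(0)=0$. The function $b$ is $n^{-1/2}$-Lipschitz and $n^{-1}$-smooth, so $w\mapsto\omega$ is $\sqrt2$-Lipschitz. By the chain rule, $\pi$ is $4$-smooth.

*The anchor inequality.* Suppose $y_k=0$ for $k>t$. For $k\ge t+2$ we have $\omega_k\le\omega_{t+1}-1$, so $\theta_k>0$ would force $\theta_{t+1}>1$. Thus $\nabla_y\pi=-\theta$ is supported on the first $t+1$ coordinates. By induction, every sequence as in Definition 4.1 has $y_n^{(t)}=0$ for $t\le T$.

Consider a point with $y_n=0$. If $\sum_k\theta_k=1$, then $\|\nabla\pi+Bv\|\ge\|\theta\|\ge n^{-1/2}$.

Otherwise $\tau=0$ and $\omega_n<1$. Then $b(p)<n+1$, so $\|p\|<2n^{3/2}$. Hence $\nabla_p\pi=(\sum_k\theta_k)\nabla b(p)$ has norm at most $\|\theta\|$, and

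$$
\|\nabla\pi+Bv\|^2\ge\|\nabla_p\pi+v\|^2+\|\nabla_p\pi\|^2\ge\tfrac12\|v\|^2 .
$$

So $(\pi,B)$ is an $(n^{-1/2},1/\sqrt2)$-anchor with $L=4$.

*Minimizers.* The function $\frac12(\|p\|-2n^{3/2})_+^2+\langle v,p\rangle$ has a minimizer with $\|p\|\le2n^{3/2}+\|v\|$. Taking $y_k=b(p)-1$ for all $k$ makes $H(\omega)=0$, and $\|y\|\le\|p\|$. This gives a minimizer of $\pi+\langle Bv,\cdot\rangle$ of norm at most $\sqrt2\,(2n^{3/2}+\|v\|)$.

Rescaling by $(\eta\sqrt n,\,L/4)$ yields an $L$-smooth $(\eta,1/\sqrt2)$-anchor. The bound on the minimizer becomes $4\sqrt2\,(2n^2\eta+\|v\|)/L$, which proves Lemma 4.2(c). ∎

## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023.

[2] Y. Arjevani and O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. *ICML*, 2016.

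[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2, 2009.

[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I and II. *Math. Program.* 184, 2020, and 185, 2021.

[5] S. Chewi, S. Bubeck and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023. arXiv:2209.07513.

[6] Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity* 39, 2017.

[7] Y. Drori and A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.* 184, 2020.

[8] J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* 51, 2000.

[9] J. Fliege, A. I. F. Vaz and L. N. Vicente. Complexity of gradient descent for multiobjective optimization. *Optim. Methods Softw.* 34, 2019.

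[10] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.

[11] Y. Hu et al. Revisiting scalarization in multi-task learning: a theoretical perspective. *NeurIPS*, 2023.

[12] D. Kim and J. A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.* 188, 2021. arXiv:1803.06600.

[13] V. Kurin, A. De Palma, I. Kostrikov, S. Whiteson and M. P. Kumar. In defense of the unitary scalarization for deep multi-task learning. *NeurIPS*, 2022.

[14] A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity* 8, 1992.

[15] Yu. Nesterov. How to make the gradients small. *Optima* 88, 2012.

[16] Yu. Nesterov, A. Gasnikov, S. Guminov and P. Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. *Optim. Methods Softw.* 36, 2021.

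[17] E. Novak. On the power of adaption. *J. Complexity* 12, 1996.

[18] P. R. Sampaio. Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550, 2025; version of February 2026.

[19] D. Xin, B. Ghorbani, A. Garg, O. Firat and J. Gilmer. Do current multi-task optimization methods in deep learning even help? *NeurIPS*, 2022.

[20] Simple optimizers for convex aligned multi-objective optimization. arXiv:2509.05811, 2025.
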